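# Undersmoothing Is Necessary for All Nuisance Learners: Sharp Rates for a Doubly Robust Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** McGrath and Mukherjee studied plug-in and first-order estimators of the expected conditional covariance built from wavelet projections. They showed that at low regularity these estimators are rate optimal only if the projections are tuned to predict suboptimally. We replace the projections by arbitrary regression procedures, each of which sees the covariates and its own response. Given bounds on the two prediction risks, we determine the best mean squared error of each estimator under double sample splitting, up to constants. We obtain matching bounds under single and no sample splitting outside a specified range of prediction risks. It follows that the conflict between prediction and functional estimation holds for every learning method. Below the root-$n$ threshold, no uniformly consistent learners attain the minimax rate. In the same regime, the Monte Carlo plug-in estimator can be minimax under single splitting but not under double splitting. We also prove lower bounds in probability, which show that Wald intervals based on prediction-optimal learners have vanishing worst-case coverage at low regularity.

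## 1. Introduction

Estimators of doubly robust functionals are usually assembled from two fitted regressions [4]. A basic example is the expected conditional covariance
$$\psi=\mathbb E[\operatorname{Cov}(A,Y\mid X)],$$
whose nuisance functions are $p(x)=\mathbb E[A\mid X=x]$ and $b(x)=\mathbb E[Y\mid X=x]$. Undersmoothing the two fits can improve the estimator of $\psi$ [12, 15]. McGrath and Mukherjee [13] proved a converse for wavelet projections. For four estimators and three sample splitting schemes, they identified when the resolution must differ from the one that is best for prediction.

Their lower bounds compute the bias of one linear smoother. They leave open whether some other learner, such as a thresholding rule, a random forest or a neural network, could predict optimally and also give an optimal estimator of $\psi$. A general learner has no resolution parameter, so we measure undersmoothing by its cost in prediction risk. Our contributions are as follows.

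1. Under double sample splitting, we find the optimal risk of each of the four estimators over **all** learners with prescribed prediction risks (Theorem 1). Prediction-optimal learners fail at exactly the smoothness thresholds found in [13] for double splitting. These thresholds apply under every splitting scheme (Corollary 2).

2. When the learners share their training covariates, the trade-off changes once the product of the prediction risks reaches order one (Theorems 2 and 3). Below the root-$n$ threshold, three of the estimators are then minimax with bounded prediction risk. Double splitting requires polynomially growing prediction risk.

3. We prove the corresponding lower bounds in probability, at distributions under which $A$ and $Y$ are conditionally independent (Theorem 4). This has consequences for confidence intervals and conditional independence tests.

Section 2 gives the setup, Section 3 the results, and Section 4 their limitations. Appendix A collects wavelet facts, and Appendices B–F contain the proofs.

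### 1.1. Notation

We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for all large $n$. The constant may depend on the model and on the constant $B$ in (2), but not on the learners or their budgets. We write $a_n\asymp b_n$ if the inequality holds in both directions, and $a_n\ll b_n$ if $a_n/b_n\to0$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. Integrals with no stated measure are Lebesgue integrals over $[0,1]^d$.

## 2. Setup

### 2.1. Motivation and background

We use the model of [13]. The class $\mathcal P$ consists of the laws with $X$ uniform on $[0,1]^d$, $|A|,|Y|\le1$, $p\in H(\alpha,M)$ and $b\in H(\beta,M)$. The Hölder balls are defined in Appendix A. Put $s=(\alpha+\beta)/d$. By Robins et al. [16, 17] (see also [13, eq. (1)]), the minimax risk from a sample of size of order $n$ is
$$\inf_{\hat\psi}\sup_{\mathcal P}\mathbb E(\hat\psi-\psi)^2\asymp\rho_n:=n^{-1}\vee n^{-4s/(1+2s)}.\tag{1}$$

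### 2.2. Estimation strategies

**Sample splitting.** We fit $p$ on $\mathcal D_1$, fit $b$ on $\mathcal D_2$, and evaluate on $\mathcal D_3$. Each fold has $n$ observations. Under *double* splitting the folds are disjoint. Under *single* splitting, $\mathcal D_1=\mathcal D_2$ is disjoint from $\mathcal D_3$. Under *no* splitting all three coincide.

**Estimators of nuisance functions.** A pair of *learners* is any pair of jointly measurable maps
$$\hat p(x)=\hat p\big(x;(X_i,A_i)_{i\in\mathcal D_1},\omega\big),\qquad \hat b(x)=\hat b\big(x;(X_i,Y_i)_{i\in\mathcal D_2},\omega\big).$$
Here $\omega$ is a shared random seed, independent of the data. The learners may be nonlinear, tuned from their data, and designed together with knowledge of the model.

**Estimators of $\psi$.** Let $\mathbb P_n$ be the average over $\mathcal D_3$. The integral, Monte Carlo and Newey–Robins plug-in estimators and the first-order estimator are
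$$\begin{aligned}
\hat\psi^{\rm INT}&=\mathbb P_n[AY]-\textstyle\int\hat p\hat b,&\hat\psi^{\rm MC}&=\mathbb P_n[AY-\hat p\hat b],\\
\hat\psi^{\rm NR}&=\mathbb P_n[A(Y-\hat b)],&\hat\psi^{\rm IF}&=\mathbb P_n[(A-\hat p)(Y-\hat b)].
\end{aligned}$$
Averaging $AY$ over a separate fold, as [13] does for MC, changes none of our rates.

**Prediction budgets.** Let $\mu$ be Lebesgue measure for INT. For the other three estimators, let $\mu$ be the empirical measure of the covariates in $\mathcal D_3$. Let
$$k_1\ge k_1^{\rm pred}:=n^{d/(2\alpha+d)},\qquad k_2\ge k_2^{\rm pred}:=n^{d/(2\beta+d)},\qquad r_j=k_j/n.$$
The learners *meet the budgets* $(k_1,k_2)$ if
$$\sup_{\mathcal P}\mathbb E\|\hat p-p\|_{L^2(\mu)}^2\le Br_1,\qquad \sup_{\mathcal P}\mathbb E\|\hat b-b\|_{L^2(\mu)}^2\le Br_2.\tag{2}$$
Here $B$ is a sufficiently large constant. The lower bounds hold for every fixed $B$.

Wavelet projections with resolutions $k_1,k_2$ satisfy (2). We call learners *prediction-optimal* if (2) holds with $k_j=k_j^{\rm pred}$. With sample splitting, (2) bounds the usual mean integrated squared error. Without it, MC, NR and IF use the fits only at the training points, so the error must be measured there.

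For each estimator and splitting scheme, define
$$R(k_1,k_2)=\inf_{(\hat p,\hat b)\text{ satisfying (2)}}\ \sup_{\mathcal P}\mathbb E(\hat\psi-\psi)^2.$$

## 3. Main results

The lower bounds have a common source. Suppose $p$ and $b$ oscillate at resolution $k$. Neither learner can tell whether the oscillations are aligned, although alignment changes $\int pb$ by order $k^{-s}$. The estimator can account for this change only if the fits respond to the oscillations. A fit that responds to $k$ separate oscillations has variance at least of order $k/n$.

For INT and MC, one learner can compensate for a weak response in the other. These two estimators are symmetric in $A$ and $Y$, so **when discussing them we label the responses so that $\alpha\le\beta$**. Define
$$\kappa(k_1,k_2)=\begin{cases}\sqrt{k_1k_2}\wedge\big\{k_2\vee(k_1k_2/n)^{d/(d-2\alpha)}\big\},&\alpha<d/2,\\ k_1\wedge k_2,&\alpha\ge d/2.\end{cases}$$
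This function is nondecreasing in each argument and lies between $k_1\wedge k_2$ and $\sqrt{k_1k_2}$.

### 3.1. Double sample splitting

**Theorem 1.** *Under double sample splitting, for all budgets,*
$$\begin{aligned}
R^{\rm INT}(k_1,k_2)&\asymp\rho_n+\kappa(k_1,k_2)^{-2s},\\
R^{\rm MC}(k_1,k_2)&\asymp\min_{k_j^{\rm pred}\le t_j\le k_j}\Big\{\kappa(t_1,t_2)^{-2s}+\frac{(n+t_1)(n+t_2)}{n^3}\Big\},\\
R^{\rm NR}(k_1,k_2)&\asymp\rho_n+k_2^{-2s},\\
R^{\rm IF}(k_1,k_2)&\asymp\rho_n+(k_1\vee k_2)^{-2s}.
\end{aligned}$$

The proof is in Appendix B. For NR and IF, the theorem shows that no learner improves on wavelet projections. For INT and MC, projections have squared bias of order $(k_1\wedge k_2)^{-2s}$ [13, Theorem 1]. We improve this to $\kappa^{-2s}$ by shrinking the fine levels of one fit and inflating those of the other.

**Corollary 1.** *Suppose $\alpha+\beta<d/2$ and double sample splitting is used.*

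1. *$R^{\rm IF}\asymp\rho_n$ if and only if $k_1\vee k_2\gtrsim n^{2/(1+2s)}$.*
2. *$R^{\rm INT}\asymp\rho_n$ if and only if $\sqrt{k_1k_2}\gtrsim n^{2/(1+2s)}$. In particular, either learner can be prediction-optimal if the other has a large enough budget.*
3. *The infimum of $R^{\rm MC}$ over all budgets has order $n^{-3s/(1+s)}\gg\rho_n$.*

Parts 2 and 3 use that $\kappa(t_1,t_2)\le\sqrt{t_1t_2}$, with equality when $t_1t_2\ge n^2$. The minimum in part 3 is attained at $t_1=t_2=n^{3/(2+2s)}$.

### 3.2. Single sample splitting

**Theorem 2.** *Under single sample splitting, the following hold.*

1. *The formula for $R^{\rm NR}$ in Theorem 1 holds for all budgets. If $k_1k_2\ll(n/\log n)^2$, the other three formulas also hold.*
2. *If $k_1k_2\ge n^2$, then $R^{\rm INT}\asymp R^{\rm IF}\asymp\rho_n$. If $k_1\wedge k_2\ge n$, then also $R^{\rm MC}\asymp\rho_n$.*
3. *If $k_1\vee k_2\ll n$, then all four risks are $\gtrsim n^{-2s-\delta}$ for every fixed $\delta>0$.*

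The proof is in Appendix C. Part 2 uses the fact that both learners know which training covariates are close together.

For $\alpha+\beta<d/2$, the best single-split rate for MC with wavelet projections is $n^{-2s/(1+s)}$ [13, Corollary 4]. Part 2 improves this to the minimax rate. By Corollary 1, no choice of learners achieves that rate under double splitting.

### 3.3. No sample splitting

**Theorem 3.** *Without sample splitting, all statements of Theorem 2 hold, with the additional condition $k_1\vee k_2\le n$ for the MC formula in part 1.*

The proof is also in Appendix C. A learner may split its data internally, so the upper bounds here concern the form of the estimator only. For the same reason, the lower bounds cover cross-fitted versions of MC, NR and IF in which each observation receives one pair of fitted values.

Since $\kappa(k_1^{\rm pred},k_2^{\rm pred})=k_1^{\rm pred}\wedge k_2^{\rm pred}$, Theorems 1–3 give the following.

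**Corollary 2.** *Under each of the three splitting schemes, the best risks over all prediction-optimal learners have the following orders.*

| Estimator | Best risk | Minimax if and only if |
|---|---|---|
| INT, MC | $n^{-1}+n^{-2(\alpha+\beta)/(2(\alpha\vee\beta)+d)}$ | $\alpha\wedge\beta\ge d/2$ |
| NR | $n^{-1}+n^{-2(\alpha+\beta)/(2\beta+d)}$ | $\alpha\ge d/2$ |
| IF | $n^{-1}+n^{-2(\alpha+\beta)/(2(\alpha\wedge\beta)+d)}$ | $\alpha\vee\beta\ge d/2$ |

For $s<1/2$ we have $4s/(1+2s)>2s$, which gives a stronger conclusion.

**Corollary 3.** *Suppose $\alpha+\beta<d/2$. If both worst-case prediction risks tend to zero, none of the four estimators is minimax under any splitting scheme. Bounded prediction risks suffice for INT, MC and IF under single or no splitting. Under double splitting, minimaxity requires a prediction risk of order at least $n^{(1-2s)/(1+2s)}$.*

### 3.4. Lower bounds in probability

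A large mean squared error could be caused by rare events. The next result rules this out. Let $\mathcal P_0\subset\mathcal P$ consist of the laws with $A\perp Y\mid X$, for which $\psi=0$. Let $k_{\rm eff}$ equal $\kappa(k_1,k_2)$ for INT and MC, $k_2$ for NR, and $k_1\vee k_2$ for IF.

**Theorem 4.** *Fix any of the four estimators, any splitting scheme, and any learners satisfying (2). Suppose $k_{\rm eff}\ll n/\log n$ and $k_{\rm eff}^{-s}\gg n^{-1/2}$. Then, for every sequence $\delta_n\ll k_{\rm eff}^{-s}$,*
$$\inf_{\mathbb P\in\mathcal P_0}\mathbb P\big(|\hat\psi-\psi|\le\delta_n\big)\to0.$$

The proof is in Appendix D.

**Corollary 4.** *Suppose $\alpha\vee\beta<d/2$, and take any prediction-optimal learners with values in $[-1,1]$. The Wald interval centered at $\hat\psi^{\rm IF}$ has worst-case coverage tending to zero. Equivalently, the size over $\mathcal P_0$ of the generalised covariance measure test [18] tends to one.*

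Indeed, the empirical standard deviation of the residual products is at most 4, so the interval has length $O(n^{-1/2})$.

Our results assume that each learner sees only its own response. The next proposition, proved in Appendix E, shows that this assumption is needed.

**Proposition 1.** *Suppose $\alpha\vee\beta<d/2$ and double splitting is used, but allow $\hat b$ to depend also on $(A_i)_{i\in\mathcal D_2}$. Then there are prediction-optimal fits for which $\hat\psi^{\rm IF}$ has risk $\lesssim\rho_n$.*

### 3.5. Comparison with existing results

**Specific learners.** The closest work is [13], whose discussion anticipates similar lower bounds for kernel, local polynomial and nearest neighbor fits. Theorems 1–3 give lower bounds, in terms of prediction risk, for these and all other learners. Newey and Robins [15] and McClean et al. [12] prove that undersmoothing suffices for several linear smoothers. McGrath et al. [14] study ridge tuning in a linear model. Our double-split upper bounds for NR and IF are those of [13].

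**Structure-agnostic bounds.** In Balakrishnan et al. [2] and Liu et al. [10], the pilot fits are fixed and the truth ranges over a neighborhood of them. Gu et al. [7] and Hu and Simchi-Levi [9] refine this framework with separate approximation and stochastic errors, and also find that prediction is not the right tuning criterion. Here the Hölder model is fixed, and the infimum is over the learning algorithms themselves.

**General trade-offs.** Bickel and Ritov [3] asked when a rate-optimal function estimator can also serve as an efficient plug-in. Low [11] and Derumigny and Schmidt-Hieber [5] proved bias–variance trade-offs for arbitrary estimators, and we borrow their use of the Cramér–Rao inequality. Those results bound the size of one bias. They do not settle our problem, because two large biases can be orthogonal or can be offset by covariance between the fits.

Our priors adapt those of Robins et al. [17]. The proof of Theorem 4 uses tensorization of strong data processing [1], in the way it is used in communication lower bounds for estimating correlations [8].

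## 4. Discussion

The necessity of undersmoothing established in [13] holds for all learners, and so does the suboptimality of the double-split Monte Carlo estimator. Other conclusions there depend on the projections. These include the need to undersmooth both fits for INT and the suboptimality of INT and MC under single splitting.

Our lower bounds carry over to any larger model, including models with an unknown covariate density. The upper bounds use the known density and smoothness. The learners in Theorem 2(2) are meant to establish sharpness and are not proposed for practice.

Under single or no splitting, we have not determined all rates when $k_1k_2$ lies between $(n/\log n)^2$ and $n^2$. For MC under these two schemes, part of the region $k_1\wedge k_2<n<k_1\vee k_2$ also remains open.

## Appendix A. Wavelet bases and Hölder spaces

Use a Cohen–Daubechies–Vial basis of regularity greater than $\alpha\vee\beta$, with scaling functions $\Phi_{J_0m}$ and wavelets $\Psi_{jm}$. As in [13], $H(\alpha,M)$ consists of the continuous $h$ with
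$$2^{J_0(\alpha+d/2)}\max_m|\langle h,\Phi_{J_0m}\rangle|+\sup_{j,m}2^{j(\alpha+d/2)}|\langle h,\Psi_{jm}\rangle|\le M.$$
Resolutions have the form $k=2^{jd}$. Other values are rounded down, which affects only constants. Let $\Pi_k$ be the projection at resolution $k$, with symmetric kernel $K_k$. We use three standard facts [6, Chapter 4], stated for $\alpha$ and equally valid for $\beta$.

- **(P1)** $\|h-\Pi_kh\|_\infty\lesssim k^{-\alpha/d}$ for $h\in H(\alpha,M)$.
- **(P2)** $|K_k|\lesssim k$ and $\sup_x\int|K_k(x,y)|\,dy\lesssim1$.
- **(P3)** For large $k$, there are $m\asymp k$ translates $\varphi_1,\dots,\varphi_m$ of a rescaled wavelet, with disjoint supports $S_j$, such that $|\varphi_j|\le1$ and $\int\varphi_j^2\asymp|S_j|\asymp1/k$. For a small constant $\epsilon\le1/8$, the function $c+\epsilon k^{-\alpha/d}\sum_j\theta_j\varphi_j$ belongs to $H(\alpha,M)$ whenever $|c|\le2\epsilon$ and $\theta\in[-1,1]^m$.

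Let $\tilde p_k(x)$ be the training average of $A_iK_k(X_i,x)$, and define $\tilde b_k$ likewise. By (P1) and (P2),
$$\sup_x\mathbb E\{\tilde p_k(x)-p(x)\}^2\lesssim k^{-2\alpha/d}+k/n.$$

Suppose a symmetric kernel $F$ satisfies the bounds in (P2). Let $U_F$ average $A_iF(X_i,X_j)Y_j$ over distinct pairs in one sample, or over pairs from two independent samples, of size $\asymp n$. The first-order Hoeffding projections are bounded and $\iint F^2\lesssim k$. Therefore
$$\mathbb EU_F=\iint p(x)F(x,y)b(y)\,dx\,dy,\qquad\operatorname{Var}U_F\lesssim n^{-1}+kn^{-2}.\tag{3}$$
Orthogonality and (P1) give $|\int p(b-\Pi_kb)|\lesssim k^{-s}$. Hence $U_{K_k}$ estimates $\int pb$ with risk
$$\lesssim\mathcal E(k):=k^{-2s}+n^{-1}+kn^{-2}.$$
Put $k^*=n^2\rho_n\ge n$. Then $\mathcal E(k^*)\asymp\rho_n$ and $\mathcal E(k\wedge k^*)\lesssim\rho_n+k^{-2s}$.

## Appendix B. Proof of Theorem 1

### B.1. Proof of the upper bounds

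These arguments apply to disjoint folds of any sizes $\asymp n$.

**NR and IF.** We recall the bounds of [13]. Since $\mathbb P_n[A\tilde b_k]=U_{K_k}$, the choice $k=k_2\wedge k^*$ handles NR.

For IF with fits $\tilde p_k,\tilde b_{k'}$, the mean given the training data is
$$\mathbb E[AY]-\int p\tilde b_{k'}-\int b\tilde p_k+\int\tilde p_k\tilde b_{k'}.$$
The two middle terms are averages of bounded variables, and the last is $U_{K_{k\wedge k'}}$. The expectation of this expression is $\psi+\int p(b-\Pi_{k\vee k'}b)$. The expected conditional variance is $\lesssim(1+k/n)(1+k'/n)/n$.

The risk is therefore $\lesssim\mathcal E(k\vee k')$ when $k\wedge k'\le n$. Give the learner with the larger budget the resolution $(k_1\vee k_2)\wedge k^*$, and tune the other for prediction.

**INT and MC.** Let $t_j\ge k_j^{\rm pred}$ and $t_1\wedge t_2\le k\le\kappa(t_1,t_2)$. We construct learners such that
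$$\int\hat p\hat b=\int\tilde p_k\tilde b_k,\qquad\sup_x\mathbb E(\hat p-p)^2(x)\lesssim\frac{t_1}n,\qquad\sup_x\mathbb E(\hat b-b)^2(x)\lesssim\frac{t_2}n.\tag{4}$$
If $k=t_1\wedge t_2$, use $\tilde p_{t_1}$ and $\tilde b_{t_2}$. Otherwise $\alpha<d/2$, and we put $\delta=(1-2\alpha/d)/2$.

The increments $\tilde p^{[\ell]}=\tilde p_\ell-\tilde p_{\ell/2^d}$ lie in orthogonal subspaces. Their pointwise root mean squares are $\lesssim\ell^{-\alpha/d}+\sqrt{\ell/n}$. The same holds for $\tilde b^{[\ell]}$ with $\beta$ in place of $\alpha$.

Suppose first that $t_2\le t_1$, so that $t_2<k\le t_1$. Set $\lambda_\ell^2=(t_2/\ell)(\ell/k)^\delta$ and
$$\hat p=\tilde p_{t_1}+\sum_{t_2<\ell\le k}(\lambda_\ell^{-1}-1)\tilde p^{[\ell]},\qquad\hat b=\tilde b_{t_2}+\sum_{t_2<\ell\le k}\lambda_\ell\tilde b^{[\ell]},$$
where the sums run over resolutions. Orthogonality gives the identity in (4).

For $\ell>t_2$ we have $\ell^{-\beta/d}\lesssim\sqrt{\ell/n}$. By Minkowski's inequality and geometric summation, the sum in $\hat b$ has root mean square $\lesssim\sqrt{t_2/n}$. The sum in $\hat p$ has root mean square
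$$\lesssim\sum_\ell\lambda_\ell^{-1}\big(\ell^{-\alpha/d}+\sqrt{\ell/n}\big)\lesssim\sqrt{\frac{k^{1-2\alpha/d}}{t_2}}+\sqrt{\frac{k^2}{nt_2}}\lesssim\sqrt{\frac{t_1}n}.$$
The last step uses $t_2<k\le\kappa(t_1,t_2)$.

If $t_1<t_2$, exchange the roles of the two fits. For $\ell>t_1$, both $\ell^{-\alpha/d}$ and $\ell^{-\beta/d}$ are $\lesssim\sqrt{\ell/n}$, so only the condition $k^2\le t_1t_2$ is needed. This proves (4).

Under (4), INT has risk $\lesssim\mathcal E(k)$. Take $t_j=k_j$ and $k=\kappa(k_1,k_2)\wedge k^*$. If $k^*<k_1\wedge k_2$, use $\tilde p_{k^*}$ and $\tilde b_{k^*}$ instead.

MC has the same conditional mean as INT. Its expected conditional variance is $\lesssim(1+t_1/n)(1+t_2/n)/n$. This dominates $n^{-1}+\kappa(t_1,t_2)n^{-2}$, so the choice $k=\kappa(t_1,t_2)$ gives the stated bound.

### B.2. Proof of the lower bounds

Steps 1–3 apply to all three splitting schemes. Fix learners satisfying (2), and let $R<\infty$ be the worst-case risk of the estimator. By (1), $R\gtrsim\rho_n$.

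**Step 1: two priors.** Fix a large resolution $k$, and put $\eta_1=\epsilon k^{-\alpha/d}$ and $\eta_2=\epsilon k^{-\beta/d}$. For $\theta,\vartheta\in[-1,1]^m$, let
$$p_\theta=c_0+\eta_1\sum_j\theta_j\varphi_j,\qquad b_\vartheta=c_0+\eta_2\sum_j\vartheta_j\varphi_j.$$
Let $A,Y\in\{-1,1\}$ have these conditional means, with the following joint law.

- For INT and MC, take $c_0=2\epsilon$ and $A\perp Y\mid X$. Then $\psi=0$ and $p_\theta,b_\vartheta\ge\epsilon$.
- For NR and IF, take $c_0=0$ and $\mathbb P(A=a,Y=y\mid X)=\{1+ap_\theta(X)+yb_\vartheta(X)\}/4$. Then $\mathbb E[AY\mid X]=0$ and $\psi=-\int p_\theta b_\vartheta$.

Under $\mathbb E_0$, draw $\theta$ and $\vartheta$ independently and uniformly. Under $\mathbb E_1$, draw $\theta$ uniformly and set $\vartheta=\theta$. Each learner's input has the same law under the two priors.

Define a σ-field $\mathcal G$, an event $G\in\mathcal G$ and a number $\Lambda$ as follows.

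- Under double splitting, $\mathcal G$ is generated by the seed and the evaluation covariates. The event $G$ is the whole space, and $\Lambda=n|S_1|\asymp n/k$.
- Otherwise, $\mathcal G$ is generated by the seed and all covariates. The event $G$ is that no $S_j$ contains more than $\Lambda$ covariates, where $\Lambda\ge1$ is chosen so that $\mathbb P(G)\to1$.

Write $D[Z]=\mathbb E_1[1_GZ]-\mathbb E_0[1_GZ]$. Then $|D[\hat\psi-\psi]|\le2\sqrt R$. For either joint law,
$$D\big[\mathbb P_n[AY]-\psi\big]\ge\frac{\eta_1\eta_2}3\Big\{\sum_j\int\varphi_j^2-\mathbb P(G^c)\Big\}\gtrsim\eta_1\eta_2\asymp k^{-s}.\tag{5}$$
It follows that $R\gtrsim k^{-2s}$ whenever the remaining terms of $\hat\psi$ contribute at most a small constant times $\eta_1\eta_2$ to $D$.

**Step 2: terms with one learner.** For the joint law used for NR and IF, we show that
$$\big|D[\mathbb P_n(A\hat b)]\big|\lesssim\eta_1\eta_2\sqrt{k_2/k},\qquad\big|D[\mathbb P_n(Y\hat p)]\big|\lesssim\eta_1\eta_2\sqrt{k_1/k}.\tag{6}$$
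Condition on the seed and all covariates, and fix $i\in\mathcal D_3$. Let $T_i$ be the average of the two values of $\hat b(X_i)$ obtained by setting $Y_i=\pm1$. If $i\notin\mathcal D_2$, then $T_i=\hat b(X_i)$.

Put $f(\vartheta)=\mathbb E_\vartheta T_i$. Since $\sum_aa(1+ap+yb)/4=p/2$,
$$\mathbb E_{\theta,\vartheta}[A_i\hat b(X_i)]=p_\theta(X_i)f(\vartheta).$$
This has mean zero under the independent prior, and it vanishes if $X_i\notin\bigcup_jS_j$.

Suppose $X_i\in S_j$. Integration by parts gives $\mathbb E[\theta_jf(\theta)]=\frac12\mathbb E[(1-\theta_j^2)\partial_jf(\theta)]$. The mean under the second prior is therefore at most $\eta_1\mathbb E|\partial_jf|$ in absolute value.

Let $N_i$ count the indices in $\mathcal D_2\setminus\{i\}$ whose covariates lie in the same $S_j$ as $X_i$. The statistic $T_i$ does not involve $Y_i$. The score for $\vartheta_j$ from the other training responses has variance at most $2\eta_2^2N_i$, as computed in Lemma 1. Hence
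$$(\partial_jf)^2\le2\eta_2^2N_i\,\mathbb E_\vartheta\{T_i-b_\vartheta(X_i)\}^2\le4\eta_2^2N_i\,\mathbb E_\vartheta\{\hat b(X_i)-b_\vartheta(X_i)\}^2.$$
The second inequality uses convexity and the fact that each value of $Y_i$ has probability at least $1/4$.

Now average over $i$, the covariates and the seed. Cauchy–Schwarz, (2) and $\mathbb EN_i\lesssim n/k$ give the first bound in (6). The second follows by symmetry.

**Step 3: the product term.** For each $x$, define the following quantities conditionally on $\mathcal G$, with $\theta$ uniform:
$$\begin{aligned}
\tau_1&=\operatorname{Var}\{\mathbb E(\hat p(x)\mid\theta)\},&v_1&=\mathbb E\operatorname{Var}(\hat p(x)\mid\theta),\\
e_1&=\mathbb E\{\hat p(x)-p_\theta(x)\}^2,&q_1&=\mathbb E\,\hat p(x)^2.
\end{aligned}$$
Define $\tau_2,v_2,e_2,q_2$ in the same way from $\hat b$. On $G$,
$$\tau_j\lesssim\Lambda\eta_j^2v_j,\qquad\tau_j\le(2e_j+2\eta_j^2)\wedge q_j,\qquad v_j\le e_j\wedge q_j.\tag{7}$$
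The first inequality is Lemma 1. The others follow from Jensen's inequality, since a variance is at most a second moment about any point. Also $\mathbb E\int e_j\,d\mu\le Br_j$.

Given $\mathcal G,\theta,\vartheta$, the mean of $\hat p(x)\hat b(x)$ is the product of the two means plus their covariance. The prior average of the product of means changes by at most $\sqrt{\tau_1\tau_2}$ between the two priors.

The covariance is zero under double splitting, and also when $A\perp Y\mid X$. In the remaining case, $|\operatorname{corr}(A_i,Y_i\mid X_i)|\le2\eta_1\eta_2$. Witsenhausen's theorem [19] states that for independent pairs, the maximal correlation of the two vectors equals the largest maximal correlation of a pair. For signs, the latter is the absolute correlation. The covariance therefore contributes $\lesssim\eta_1\eta_2\sqrt{r_1r_2}$ to $D$, and in this case $\Lambda\ge1$.

Cauchy–Schwarz and (7) now give, in every case,
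$$\Big|D\Big[\int\hat p\hat b\,d\mu\Big]\Big|\lesssim\eta_1\eta_2\,\Gamma(k_1,k_2),\qquad\Gamma(t_1,t_2)^2:=\frac{\Lambda t_2}n\min\Big\{\frac{\Lambda t_1}n,\ 1+\frac{t_1}nk^{2\alpha/d}\Big\}.\tag{8}$$

**Step 4: choice of resolution.** Return to double splitting, and let $L$ be a large constant. For NR, take $k=Lk_2$. For IF, take $k=L(k_1\vee k_2)$. The terms in (6) and (8) that occur in the estimator are then $\lesssim\eta_1\eta_2L^{-1/2}$. By (5), both lower bounds follow.

For INT and MC with $\alpha\ge d/2$, the claimed rates are $n^{-1}$ and follow from (1). Let $\alpha<d/2$. If $\Lambda\lesssim n/k$ and $k=L\kappa(t_1,t_2)$, then
$$\Gamma(t_1,t_2)^2\lesssim\min\Big\{\frac{t_1t_2}{k^2},\ \frac{t_2}k+\frac{t_1t_2}{nk^{1-2\alpha/d}}\Big\}\lesssim L^{-(1-2\alpha/d)}.\tag{9}$$
Taking $t_j=k_j$ proves $R\gtrsim\kappa(k_1,k_2)^{-2s}$ for both estimators. This completes the proof for INT.

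**Step 5: the Monte Carlo variance.** Given the training data and the seed, $\hat\psi^{\rm MC}$ averages $n$ independent copies of $Z=AY-\hat p(X)\hat b(X)$. Since $\psi=0$ in our family, $R\ge\mathbb E_0Z^2/n$. Under $\mathbb E_0$, the learners are independent given $\mathcal G$. Thus, for every $k$,
$$\mathbb E\int q_1q_2\,d\mu\le Q:=2nR+2\lesssim nR.$$
Since $p_\theta,b_\vartheta\ge\epsilon$, we have $\epsilon^2\le2e_j+2q_j$. Hence $v_j\le e_j\wedge q_j\lesssim e_jq_j$. Cauchy–Schwarz gives
$$\mathbb E\int\sqrt{q_1v_2}\,d\mu\lesssim\sqrt{Q(r_2\wedge1)},\qquad\mathbb E\int\sqrt{v_1q_2}\,d\mu\lesssim\sqrt{Q(r_1\wedge1)}.\tag{10}$$

If $k_1\wedge k_2\le n$, put $t_j=k_j\wedge nQ$. Otherwise choose $t_j\in[n,k_j]$ with $t_1t_2=(k_1k_2)\wedge(n^2Q)$. In both cases $k_j^{\rm pred}\le t_j\le k_j$ and
$$(n+t_1)(n+t_2)/n^3\le4Q/n\lesssim R.$$
It remains to show $R\gtrsim\kappa(t_1,t_2)^{-2s}$. If $(t_1,t_2)=(k_1,k_2)$, this is Step 4. Otherwise take $k=L\kappa(t_1,t_2)$ and distinguish two cases.

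- Suppose $k_1>n$. Then $t_1t_2/n^2=Q(r_2\wedge1)$. By (7), $\tau_1\tau_2\lesssim(\Lambda\eta_1^2\wedge1)\Lambda\eta_2^2q_1v_2$. By (10), inequality (8) holds with $\Gamma(t_1,t_2)$ in place of $\Gamma(k_1,k_2)$, and (9) applies.
- Suppose $k_1\le n$. Then $t_1=k_1$, $t_2=nQ$ and $\kappa(t_1,t_2)=\sqrt{t_1t_2}$. By (7), $\tau_1\tau_2\lesssim\Lambda^2\eta_1^2\eta_2^2v_1q_2$. By (10), the product term contributes $\lesssim\eta_1\eta_2\Lambda\sqrt{t_1t_2}/n\lesssim\eta_1\eta_2/L$.

In either case, (5) completes the proof. ∎

## Appendix C. Proof of Theorems 2 and 3

### C.1. Proof of the upper bounds

**Part 1.** Under single splitting, train the learners of Appendix B.1 on disjoint halves of the training fold. This also works for INT without splitting.

For the other estimators without splitting, divide the sample into three nearly equal blocks. At the covariates in each block, use the fits trained on the other two. The covariates are almost surely distinct, so this defines a pair of learners. The resulting estimator is a convex combination of three double-split estimators.

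All upper bounds of Theorem 1 therefore hold under both schemes, for all budgets.

**Part 2.** The following construction does not use the ordering of $\alpha$ and $\beta$, so assume $k_2\le k_1$. Put $a^2=1\vee(n/k_2)$. Then $a^2\le r_1\wedge n$ and $a^{-2}\le r_2$. For MC, $a=1$. For IF, the preceding paragraph handles $k_1\ge k^*$, so we may assume $a^2\le k^*/n=n\rho_n$.

Let $k_0=k_2^{\rm pred}$. Take $F=K_{k^*}$ for INT and MC, and $F=K_{k^*}-K_{k_0}$ for IF. On the common training fold, define
$$w_i^2=1+\frac1{n-1}\sum_{j\ne i}|F(X_i,X_j)|,\qquad z_i=\frac1{n-1}\sum_{j\ne i}F(X_i,X_j)Y_j,$$
and put $g_i=w_iA_i$ and $h_i=z_i/w_i$. Both learners can compute $w_i$. By (P2),
$$|g_i|,|h_i|\le w_i,\qquad\mathbb Ew_i^2\lesssim1,\qquad\mathbb E(g_ih_i)^2\lesssim n\rho_n,\qquad\frac1n\sum_ig_ih_i=U_F.\tag{11}$$

We turn these vectors into functions using independent signs from the seed.

- For single splitting, and for INT, let $\nu$ be Lebesgue measure. Partition the cube into $n^2$ pieces of equal volume, and assign $n$ pieces to each index $i$. On a piece assigned to $i$, set $(g,h)=\xi\cdot(g_i,h_i)$, with a fresh sign $\xi$.
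- For MC and IF without splitting, let $\nu=\mu$. The pieces are the points $X_i$, and $(g,h)(X_i)=\xi_i\cdot(g_i,h_i)$.

In both cases $\int gh\,d\nu=U_F$. Let $\pi\in\{n^{-2},n^{-1}\}$ be the mass of a piece. If $\phi$ does not depend on the signs, then
$$\mathbb E\Big(\int g\phi\,d\nu\Big)^2\le\pi\,\mathbb E\int g^2\phi^2\,d\nu,\tag{12}$$
and the same holds for $h$.

For MC, set $\bar b=0$. For INT and IF, set $\bar b=\tilde b_{k_0}$, using its leave-one-out version for IF without splitting. Each observation contributes $O(k_0/n)=O(1)$ to $\bar b$. Hence $\mathbb E[\bar b(x)^2\mid X_i,X_j]\lesssim1$, including at $x=X_i$. Expanding $w_i^2$ gives $\mathbb E\int g^2\bar b^2\,d\nu\lesssim1$.

Define
$$\hat p=ag,\qquad\hat b=\bar b\pm h/a,$$
with the plus sign for INT and MC and the minus sign for IF. These learners satisfy (2) by (11).

For INT, $\int\hat p\hat b=U_{K_{k^*}}+a\int g\bar b$. By (12), the last term has second moment $\lesssim a^2/n^2\le1/n$.

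For MC without splitting, $\mathbb P_n[\hat p\hat b]=U_{K_{k^*}}$. Under single splitting this is its conditional mean, and the expected conditional variance is $\lesssim\rho_n$ by (11).

For IF, the summand is
$$A(Y-\bar b)-gh-ag(Y-\bar b)+Ah/a.$$
Without splitting, the first two terms average to $\mathbb P_n[AY]-U_{K_{k^*}}$. By (12), the averages of the last two have second moments $\lesssim a^2/n\le\rho_n$.

Under single splitting, the summand has second moment $\lesssim n\rho_n$, so the expected conditional variance of the average is $\lesssim\rho_n$. Its conditional mean is
$$\mathbb E[AY]-\Big(\int p\bar b+U_F\Big)-a\int g(b-\bar b)+a^{-1}\int ph.$$
The term in parentheses has mean $\int p\,\Pi_{k^*}b$ and variance $\lesssim\rho_n$ by (3). The last two terms have second moments $\lesssim1/n$ by (12). In every case the risk is $\lesssim\rho_n$.

### C.2. Proof of the lower bounds

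The lower bounds in part 2 follow from (1).

For part 1, use Appendix B.2 with $\Lambda\asymp n/k+\log n$, as allowed by Lemma 3. The argument for NR does not involve $\Lambda$. For IF with $k=L(k_1\vee k_2)$, the bound (6) is unchanged and
$$\Gamma(k_1,k_2)\le\Lambda\sqrt{k_1k_2}/n\lesssim L^{-1}+o(1).$$
For INT and MC, every resolution used satisfies $k\le L\sqrt{k_1k_2}\ll n/\log n$. Thus $\Lambda\lesssim n/k$, and Step 4 applies. Step 5 also applies under single splitting. Without splitting, the condition $k_1\vee k_2\le n$ reduces the MC formula to $n^{-1}+\kappa(k_1,k_2)^{-2s}$, so Step 4 suffices.

For part 3, take $k=n^{1+\delta/(2s)}$. Lemma 3 allows a constant $\Lambda$. The bounds in (6) and (8) are then $o(\eta_1\eta_2)$, and (5) gives $R\gtrsim n^{-2s-\delta}$. ∎

## Appendix D. Proof of Theorem 4

Fix large integers $J$ and $L$, and put $k=Lk_{\rm eff}$. Implied constants below do not depend on $J$ or $L$.

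Use the functions of Appendix B.2 with $c_0=0$, and let $A,Y$ be conditionally independent signs. For $\gamma\in\{0,1/J,\dots,1\}$, let $P_\gamma$ be the mixture in which the $(\theta_j,\vartheta_j)$ are independent pairs of uniform signs with correlation $\gamma$. Every component law belongs to $\mathcal P_0$.

Let $\mathcal G$ be generated by the seed and all covariates. Take $G$ and $\Lambda\asymp n/k$ from Lemma 3. Write $\mathbf A,\mathbf Y$ for the vectors of all responses, and put
$$\Delta=\eta_1\eta_2\sum_j\int\varphi_j^2\asymp k^{-s}\gg n^{-1/2}+\delta_n.$$
Since $\int p_\theta b_\vartheta=\Delta m^{-1}\sum_j\theta_j\vartheta_j$ and $m\to\infty$, Chebyshev's inequality gives
$$\mathbb P_n[AY]=\gamma\Delta+o_{P_\gamma}(\Delta).\tag{13}$$
Also $k\gtrsim k_2^{\rm pred}$, so $\mathbb E\|\hat b\|_{L^2(\mu)}^2\lesssim r_2+\eta_2^2\lesssim r_2$.

**Terms with one learner.** These occur for NR and IF, where $k\ge Lk_2$. Condition on $\mathcal G$ and $\mathbf Y$. On $G$, the covariance matrix of $\mathbf A$ has norm at most $1+\Lambda\eta_1^2$. Indeed, distinct responses are uncorrelated unless their covariates share a support, and then their covariance is at most $\eta_1^2$ in absolute value.

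For $X_i\in S_j$, the conditional mean of $A_i$ is $\gamma\eta_1\varphi_j(X_i)\,\mathbb E[\vartheta_j\mid\mathcal G,\mathbf Y]$. Lemma 2(i) and Cauchy–Schwarz give
$$\mathbb E\,1_G|\mathbb P_n(A\hat b)|\lesssim\eta_1\eta_2\sqrt{\Lambda r_2}+\sqrt{(1+\Lambda)r_2/n}\lesssim\Delta L^{-1/2}+n^{-1/2}.\tag{14}$$
For IF, the same bound holds for $\mathbb P_n(Y\hat p)$.

**The product term.** For INT, MC and IF, let $T=\int\hat p\hat b\,d\mu$. There is a positive $\zeta=\zeta(L)$, tending to zero as $L\to\infty$, with $\Gamma(k_1,k_2)\lesssim\zeta$. For IF take $\zeta=1/L$. For INT and MC the hypotheses force $\alpha<d/2$, and we use (9).

Given $\mathcal G$, the fit $\hat p$ takes finitely many values in $L^2(\mu)$. Let $Z$ be an independent standard Gaussian vector in their span. Define
$$W=\hat p+\sigma Z,\qquad\sigma^2=\zeta\Delta^2/r_2,\qquad T'=\int W\hat b\,d\mu.$$
Then
$$\mathbb E(T'-T)^2\lesssim\zeta\Delta^2.\tag{15}$$

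Let $I_{\mathcal G}$ denote mutual information at fixed values of the covariates and seed. Comparing the law of $W$ given $\mathbf A$ with that of $\sigma Z$ gives
$$I_{\mathcal G}(W;\mathbf A)\le\mathbb E\big[\|\hat p\|_{L^2(\mu)}^2\mid\mathcal G\big]/(2\sigma^2).$$
By Lemma 2(ii),
$$\mathbb E\,1_GI_{\mathcal G}(W;\mathbf Y)\lesssim\frac{(\Lambda\eta_1^2\wedge1)(r_1+\eta_1^2)\,\Lambda\eta_2^2r_2}{\zeta\Delta^2}\lesssim\frac{\Gamma(k_1,k_2)^2}\zeta\lesssim\zeta.$$
The middle inequality uses
$$(\Lambda\eta_1^2\wedge1)(r_1+\eta_1^2)\lesssim\eta_1^2\min\{\Lambda r_1,\,1+r_1k^{2\alpha/d}\}.$$
The bound by the second entry of the minimum is immediate. For the first, note that $\eta_1^2\lesssim r_1$ if $k\ge k_1$, while $\Lambda r_1\gtrsim1$ if $k<k_1$.

Given $\mathcal G$, the marginal laws of $W$ and $\mathbf Y$ do not depend on $\gamma$, and the two are independent when $\gamma=0$. Hence $I_{\mathcal G}(W;\mathbf Y)$ is the Kullback–Leibler divergence between their joint laws under $P_\gamma$ and $P_0$. By Pinsker's inequality, the laws of $T'$ under $P_\gamma$ and $P_0$ differ in total variation by at most $C\sqrt\zeta+o(1)$.

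**Conclusion.** Let $V=T'$ for INT and MC, $V=-T'$ for IF, and $V=0$ with $\zeta=0$ for NR. By (13)–(15) and Markov's inequality,
$$P_\gamma\Big(|\hat\psi-\gamma\Delta+V|>\frac\Delta{4J}\Big)\le C\big(JL^{-1/2}+J^2\zeta\big)+o(1).$$
The events $\{|V-\gamma\Delta|<\Delta/(2J)\}$ are disjoint, so one of them has $P_0$-probability at most $1/J$. For that $\gamma$, since $\delta_n\ll\Delta$,
$$P_\gamma(|\hat\psi|\le\delta_n)\le J^{-1}+C\big(\sqrt\zeta+JL^{-1/2}+J^2\zeta\big)+o(1).$$
Some component of the mixture satisfies the same bound. Let $n\to\infty$, then $L\to\infty$, and finally $J\to\infty$. ∎

## Appendix E. Proof of Proposition 1

Let $k_j=k_j^{\rm pred}$ and $k=k_1\vee k_2$. Compute $U=U_{K_{k^*}-K_k}$ from $\mathcal D_2$. Since $\alpha\vee\beta<d/2$, we have $\rho_n\lesssim k^{-2s}\le r_1r_2$. Thus (3) gives $\mathbb EU^2\lesssim r_1r_2$.

Let $\xi(x)$ take independent signs from the seed on $n$ sets of equal volume that partition the cube. The fits
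$$\hat p=\tilde p_{k_1}+\sqrt{r_1}\,\xi,\qquad\hat b=\tilde b_{k_2}-U\xi/\sqrt{r_1}$$
are prediction-optimal, and
$$\hat\psi^{\rm IF}=\mathbb P_n[(A-\tilde p_{k_1})(Y-\tilde b_{k_2})]-U-\sqrt{r_1}\,\mathbb P_n[\xi(Y-\tilde b_{k_2})]+\frac U{\sqrt{r_1}}\mathbb P_n[\xi(A-\tilde p_{k_1})].$$
By Appendix B.1 and (3), the first two terms together have mean $\psi+\int p(b-\Pi_{k^*}b)$ and variance $\lesssim\rho_n$.

Each remaining empirical average has second moment $\lesssim1/n$. Indeed, after averaging over the signs, only pairs of points in the same set contribute, and each point has at most two such partners in expectation, counting itself. Finally, $U$ is independent of the last average. The risk is therefore $\lesssim\rho_n$. ∎

## Appendix F. Technical lemmas

**Lemma 1.** *In the setting of Appendix B.2, work conditionally on $\mathcal G$, on the event $G$. Every square-integrable statistic $T$ of $(X_i,A_i)_{i\in\mathcal D_1}$ satisfies*
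$$\operatorname{Var}\{\mathbb E(T\mid\theta)\}\le\Lambda\eta_1^2\,\mathbb E\operatorname{Var}(T\mid\theta).$$
*The analogous inequality holds for the second learner.*

*Proof.* The likelihood $\prod_i\{1+A_ip_\theta(X_i)\}/2$ is a polynomial in $\theta$ and is bounded away from zero. We may therefore differentiate $f(\theta)=\mathbb E(T\mid\theta)$ under the expectation. This gives $\partial_jf=\operatorname{Cov}(T,\dot\ell_j\mid\theta)$, where
$$\dot\ell_j=\eta_1\sum_i\frac{A_i\varphi_j(X_i)}{1+A_ip_\theta(X_i)}.$$
Given the covariates, the summands are independent and centered, with variances $\eta_1^2\varphi_j(X_i)^2/\{1-p_\theta(X_i)^2\}$. The supports are disjoint, so the scores are orthogonal. Each has variance at most $2\Lambda\eta_1^2$ given $\mathcal G$ and $\theta$.

Bessel's inequality gives $\|\nabla f\|^2\le2\Lambda\eta_1^2\operatorname{Var}(T\mid\theta)$. The Poincaré inequality on $[-1,1]^m$, namely $\operatorname{Var}f\le(4/\pi^2)\,\mathbb E\|\nabla f\|^2$, completes the proof. ∎

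**Lemma 2.** *Under $P_\gamma$ in Appendix D, work conditionally on $\mathcal G$, on the event $G$.*

*(i) $\mathbb E\{\mathbb E(\vartheta_j\mid\mathbf Y)\}^2\lesssim\Lambda\eta_2^2$ and $\mathbb E\{\mathbb E(\theta_j\mid\mathbf A)\}^2\lesssim\Lambda\eta_1^2$.*

*(ii) If $W$ is independent of $\mathbf Y$ given $\mathbf A$, then*
$$I(W;\mathbf Y)\lesssim(\Lambda\eta_1^2\wedge1)(\Lambda\eta_2^2\wedge1)\,I(W;\mathbf A).$$

*Proof.* Let $A^j,Y^j$ be the responses whose covariates lie in $S_j$. These pairs of blocks are independent across $j$. Bayes' formula gives
$$f:=\mathbb E(\theta_j\mid A^j)=\tanh\Big(\sum_ic_iA_i\Big),\qquad c_i=\operatorname{artanh}\{\eta_1\varphi_j(X_i)\}.$$
Put $\varsigma=\sum_ic_i^2\lesssim\Lambda\eta_1^2$. Given $\theta_j$, the sum $\sum_ic_iA_i$ has mean at most $\varsigma$ in absolute value. Symmetry, the bound $|\tanh x|\le|x|$ and Hoeffding's lemma give
$$\mathbb Ee^{\lambda f}\le\mathbb E\cosh\Big(\lambda\sum_ic_iA_i\Big)\le\cosh(\lambda\varsigma)e^{\lambda^2\varsigma/2}\le e^{\lambda^2(\varsigma+\varsigma^2)/2}.$$
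Since also $|f|\le1$, the variable $f$ is sub-Gaussian with variance proxy $\nu_1=C(\Lambda\eta_1^2\wedge1)$. Likewise, $f'=\mathbb E(\vartheta_j\mid Y^j)$ has variance proxy $\nu_2=C(\Lambda\eta_2^2\wedge1)$. This proves (i).

Replace the law $P$ of $A^j$ by another law $P'$, keeping the conditional law of $Y^j$ given $A^j$. The new law of $Y^j$ has density $1+\gamma(\mathbb E_{P'}f)f'$ with respect to the old one. Its Kullback–Leibler divergence is at most its $\chi^2$ divergence, which is at most
$$\nu_2(\mathbb E_{P'}f)^2\le2\nu_1\nu_2\,\mathrm{KL}(P'\|P).$$
The last step follows by optimizing over $\lambda$ in $\lambda\mathbb E_{P'}f\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^{\lambda f}$.

The responses outside all supports form one further block. There $A$ and $Y$ are independent, so the same contraction holds trivially. By the chain rule and data processing,
$$\begin{aligned}
I(W;\mathbf Y)&=\sum_jI(W,Y^{<j};Y^j)\le\sum_jI(W,A^{<j};Y^j)\\
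&\le2\nu_1\nu_2\sum_jI(W,A^{<j};A^j)=2\nu_1\nu_2\,I(W;\mathbf A).
\end{aligned}$$
The first inequality holds because $Y^{<j}$ is independent of $(W,Y^j)$ given $A^{<j}$. The second applies the contraction to the law of $A^j$ given $(W,A^{<j})$. ∎

**Lemma 3.** *Draw at most $3n$ independent uniform covariates, and let $G$ be the event that no $S_j$ contains more than $\Lambda$ of them. Then $\mathbb P(G)\to1$ for some $\Lambda\asymp n/k+\log n$. If $k\asymp n^{1+c}$ with $c>0$ fixed, a constant $\Lambda$ suffices.*

*Proof.* For integer $\Lambda$, a union bound gives $\mathbb P(G^c)\le m(3en|S_1|/\Lambda)^\Lambda$. Since $m|S_1|\le1$, the choice $\Lambda=\lceil3e^2n|S_1|+2\log n\rceil$ makes this at most $3e^2/n$. If $k\asymp n^{1+c}$ and $\Lambda>1+1/c$ is fixed, the bound is $O(n^{1+c-c\Lambda})=o(1)$. ∎
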